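# Flattening Lemma and the Range of Restricted Isometry Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditions for sparse recovery are stated in terms of the restricted isometry constants $\delta_s$ and the restricted orthogonality constants $\theta_{a,b}$, and they are compared by means of inequalities between these constants. This paper finds all such inequalities in the range $\delta_s\le1$. The attainable values, up to any given order, form a convex polytope cut out by three explicit families of linear inequalities. We also characterize the attainable sparse eigenvalues and give the best bound on a high order isometry constant in terms of all constants of low order. Finally we determine, up to an error of $2/k$, which values of the constants of order at most $k$ guarantee $\ell_1$ recovery of $k$-sparse signals. The main tool is a weighted averaging, called the Flattening Lemma, which reduces a Gram matrix to one with at most five parameters.

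**Keywords:** $\ell_1$ minimization, restricted isometry property, restricted orthogonality constant, sparse eigenvalues, sparse recovery.

## 1 Introduction

Compressed sensing seeks to reconstruct a sparse vector $\beta\in\mathbb R^p$ from observations

$$y=\Phi\beta+z,$$

where $\Phi$ is a real $n\times p$ matrix and $z$ is noise. The standard estimator is

$$\hat\beta=\arg\min\{\|\gamma\|_1:\ \|y-\Phi\gamma\|_2\le\eta\},\tag{1}$$

with $\eta=0$ in the noiseless case.

Guarantees for (1) usually involve two families of constants due to Candès and Tao [9]. Call a vector *$s$-sparse* if it has at most $s$ nonzero entries. The *restricted isometry constant* $\delta_s$ and the *restricted orthogonality constant* $\theta_{a,b}$ are the least nonnegative numbers such that

$$\big|\|\Phi w\|_2^2-\|w\|_2^2\big|\le\delta_s\|w\|_2^2,\qquad|\langle\Phi u,\Phi v\rangle|\le\theta_{a,b}\|u\|_2\|v\|_2$$

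for all $s$-sparse $w$, and all $a$-sparse $u$ and $b$-sparse $v$ with disjoint supports. We say that $\delta_s$ has *order* $s$ and $\theta_{a,b}$ has order $a+b$.

Many conditions on these constants ensure the recovery of $k$-sparse signals. Cai, Wang and Xu [3] used their Shifting Inequality to obtain the family

$$\delta_{k+a}+\sqrt{k/b}\;\theta_{k+a,b}<1,\qquad 2a\le b\le4a.\tag{2}$$

Later came the sharp conditions $\delta_k<1/3$ [6], $\delta_k+\theta_{k,k}<1$ [7], $\delta_{tk}<\sqrt{1-1/t}$ for $t\ge4/3$ [8], and $\delta_{tk}<t/(4-t)$ for $t<4/3$ [17].

To pass from one condition to another one needs relations among the constants. The list in [3] consists of monotonicity and

$$\theta_{a,b}\le\delta_{a+b}\le\theta_{a,b}+\max(\delta_a,\delta_b),\qquad\theta_{a,b+b'}^2\le\theta_{a,b}^2+\theta_{a,b'}^2,\tag{3}$$

taken from [9] and [5]. It is used there to turn (2) into conditions such as $\delta_{2k}<\sqrt6-2$. Further relations appear in [1, 4, 6, 11, 14, 16], and Blanchard, Cartis and Tanner [2] constructed matrices whose constants vary with the order in unusual ways.

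It is natural to ask what the complete list is. In other words, *which arrays of numbers are the constants of a matrix?* We have not found this question in the literature. Our main result answers it.

**Theorem 1** *Let $N\ge2$. Numbers $\delta_s\in[0,1]$ $(1\le s\le N)$ and $\theta_{a,b}=\theta_{b,a}\ge0$ $(a,b\ge1,\ a+b\le N)$ are the constants of some matrix if and only if the following hold whenever all orders involved are at most $N$:*

$$\delta_s\le\delta_{s+1},\qquad\theta_{a,b}\le\theta_{a,b+1}\le\sqrt{\tfrac{b+1}{b}}\;\theta_{a,b},\qquad\theta_{a,b}\le\delta_{a+b};\tag{A}$$

$$\delta_{a+b}\le\delta_r+\frac{a+b-r}{\sqrt{ab}}\,\theta_{a,b}\qquad(1\le r<a+b);\tag{B}$$

$$\frac{\delta_s+\delta_2}{s}\quad\text{and}\quad\frac{\delta_s+\delta_1}{s-1}\quad\text{are nonincreasing in }s\ge2.\tag{C}$$

*The necessity of (A)–(C) does not require $\delta_s\le1$.*

The relations (A) are known; the one with the square root is the lifting inequality of [4]. The other two families compare with earlier results as follows.

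- For $r=b\ge a$, (B) lowers the coefficient of $\theta_{a,b}$ in the bound on $\delta_{a+b}$ in (3) from $1$ to $\sqrt{a/b}$.
- The bound $\delta_{a+b}\le(a\delta_a+b\delta_b+2\sqrt{ab}\,\theta_{a,b})/(a+b)$ in Foucart and Rauhut [11, Chapter 6] is a weighted average of the cases $r=a$ and $r=b$. The bound $\delta_{2k}\le\delta_1+2\theta_{k,k}$ of [1] follows from the case $r=1$.
- The first half of (C) gives $\delta_{tk}\le t\delta_k+(t-1)\delta_2$ for $k\ge2$ and $t\ge1$ with $tk$ an integer. This sharpens the bound $\delta_{tk}\le(2t-1)\delta_k$ of Cai and Zhang [6] and the bound $\delta_{tk}\le t\delta_{2k}$ of Needell and Tropp [16].
- For columns of unit length, the second half of (C) is the bound of Koiran and Zouzias [14].

The main content of Theorem 1 is that nothing can be added to the list. It also has a consequence that is not apparent from the definitions: the average of two attainable arrays with $\delta_N\le1$ is attainable.

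The rest of the paper proceeds as follows. Section 2 fixes notation. Section 3 presents the Flattening Lemma, proves Theorem 1, and treats sparse eigenvalues, with no restriction on the size of the constants. Section 4 asks which arrays guarantee identifiability and $\ell_1$ recovery. Section 5 discusses the independence of the inequalities, the conversion of (2), and the size of the matrices. Three proofs are given in the Appendix.

## 2 Preliminaries

The constants depend only on $G=\Phi^TG_0\Phi$ with $G_0=I$, the Gram matrix of $\Phi$, and we define them for every real symmetric $G$. Let $L_s(G)$ and $U_s(G)$ be the minimum and maximum of $w^TGw$ over $s$-sparse unit vectors. These are the sparse eigenvalues, written $\Lambda_{\min}(s)$ and $\Lambda_{\max}(s)$ in [3]. Put $\delta_s=\max\{U_s-1,1-L_s\}$. Let $\theta_{a,b}(G)$ be the maximum of $|u^TGv|$ over $a$-sparse $u$ and $b$-sparse $v$ with disjoint supports and norms at most $1$. These definitions make sense even if the order exceeds the size of $G$. We abbreviate

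$$\rho_{a,b}=\theta_{a,b}/\sqrt{ab}.$$

The lifting inequality says that $\rho_{a,b}$ is nonincreasing in each index.

An *array* is a list of numbers $(\delta_s,\theta_{a,b})$, or $(L_s,U_s,\theta_{a,b})$, of orders at most $N$. It is *attainable* if it is the list of constants of a positive semidefinite matrix. It *dominates* $G$ if, at all orders up to $N$, its entries $\delta_s,U_s,\theta_{a,b}$ are at least those of $G$ and its entries $L_s$ are at most those of $G$.

For an array that is monotone in the orders, domination is checked on submatrices. One checks the spectra of the principal submatrices and the norms of the *off-diagonal blocks*, that is, the submatrices with disjoint row and column sets.

**Lemma 1** *An array is attainable if and only if each of its entries is attained by some positive semidefinite matrix that the array dominates.*

Indeed, $\delta_s$, $U_s$ and $\theta_{a,b}$ of a direct sum are the maxima of their values on the summands, and $L_s$ is the minimum. For $\theta_{a,b}$ this uses the Cauchy–Schwarz inequality. One therefore takes the direct sum of the given matrices. For the same reason, replacing $G$ by a direct sum of copies of itself changes no constant, so we may always assume that $G$ has size at least $N$.

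Let $J$ denote a matrix of ones. We shall use the *flat* matrices

$$F_s(d,x)=dI_s+xJ,\qquad F_{a,b}(d_1,x_1,d_2,x_2,c)=\begin{pmatrix}F_a(d_1,x_1)&cJ\\cJ&F_b(d_2,x_2)\end{pmatrix}.$$

An $r\times r$ principal submatrix of $F_s(d,x)$ has the eigenvalue $d+rx$ and, if $r\ge2$, the eigenvalue $d$. An $i\times j$ off-diagonal block has norm $|x|\sqrt{ij}$.

In $F_{a,b}$, say that an index set has *type* $(i,j)$ if it contains $i$ indices of the first block and $j$ of the second. Consider

$$\begin{pmatrix}d_1+ix_1&c\sqrt{ij}\\c\sqrt{ij}&d_2+jx_2\end{pmatrix},\qquad\begin{pmatrix}x_1\sqrt{ii'}&c\sqrt{ij'}\\c\sqrt{ji'}&x_2\sqrt{jj'}\end{pmatrix}.\tag{4}$$

For $i,j\ge1$, a principal submatrix of type $(i,j)$ has the eigenvalues of the first matrix in (4), together with $d_1$ if $i\ge2$ and $d_2$ if $j\ge2$. An off-diagonal block with row type $(i,j)$ and column type $(i',j')$ has the norm of the second.

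Finally we recall the null space property [11, Chapter 4]. Every $k$-sparse $\beta$ is the unique solution of (1) in the noiseless case if and only if $\|h_T\|_1<\|h_{T^c}\|_1$ for all nonzero $h\in\ker\Phi$ and all $|T|\le k$. Here $h_T$ is $h$ with the entries outside $T$ set to zero. Otherwise we say that $\ell_1$ minimization *fails at sparsity $k$*.

## 3 Flattening Lemma and Attainable Constants

By Lemma 1 it is enough to attain one entry at a time. The next lemma shows that flat matrices always suffice for this.

### 3.1 The Flattening Lemma

**Lemma 2 (Flattening Lemma)** *Let $G$ be a symmetric $p\times p$ matrix. Let $V$ be a random $p\times q$ matrix, taking finitely many values, with at most one nonzero entry in each row and each column, and with $\mathbb E\,V^TV=I$. Then the constants of $G$ dominate $\mathbb E\,V^TGV$.*

*In particular, if $u$ is a unit vector supported in a set of size $s$, they dominate a matrix $F_s(d,x)$ with*

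$$d+sx=u^TGu.$$

*If $u$ and $v$ are unit vectors supported in disjoint sets of sizes $a$ and $b$, they dominate a matrix $F_{a,b}(d_1,x_1,d_2,x_2,c)$ with*

$$c\sqrt{ab}=u^TGv.$$

The proof is in the Appendix.

**Remark 1** Averaging over permutations or subsets is a standard device, and it lies behind several of the inequalities cited above. Here the permutations are weighted by the entries of an extremal vector. The average then keeps the chosen constant exactly, however uneven that vector is, and worsens no other.

### 3.2 Restricted Isometry and Orthogonality Constants

*Proof of Theorem 1.* We first note that (B) and (C) together are equivalent to

$$\max_{1\le r<s}\frac{\delta_s-\delta_r}{s-r}\le\min\Big\{\frac{\delta_s+\delta_2}{s},\ \frac{\delta_s+\delta_1}{s-1},\ \min_{a+b=s}\rho_{a,b}\Big\},\qquad2\le s\le N.\tag{5}$$

The comparison with $\rho_{a,b}$ is (B). The other two comparisons rearrange to

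$$r(\delta_s+\delta_2)\le s(\delta_r+\delta_2),\qquad(r-1)(\delta_s+\delta_1)\le(s-1)(\delta_r+\delta_1).$$

For $r\ge2$ these are (C). For $r=1$ the second is trivial, and the first follows because (C) gives $(\delta_s+\delta_2)/s\le\delta_2$.

*Necessity.* Monotonicity is clear. We have $\theta_{a,b}\le\delta_{a+b}$ because an $a\times b$ off-diagonal block of $G$ lies inside a principal submatrix of $G-I$ of size $a+b$. Flattening a pair of vectors that attains $\theta_{a,b+1}$ gives $|c|=\rho_{a,b+1}$, and domination gives $|c|\le\rho_{a,b}$. This proves (A).

Next flatten an $s$-sparse unit vector $u$ with $|u^T(G-I)u|=\delta_s$. We obtain a dominated $s\times s$ matrix $I\pm(eI+xJ)$ with $e+sx=\delta_s$. Domination says that

$$|e+rx|\le\delta_r\ \ (1\le r\le s),\qquad|e|\le\delta_2,\qquad|x|\le\rho_{i,j}\ \ (i+j\le s).\tag{6}$$

Substitute $e=\delta_s-sx$. The inequalities $e+rx\le\delta_r$ show that $x$ is at least the left side of (5). The inequalities $e\ge-\delta_2$, $e+x\ge-\delta_1$ and $x\le\rho_{a,b}$ show that $x$ is at most the right side.

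*Sufficiency.* We apply Lemma 1. The entry $\delta_1$ is attained by the $1\times1$ matrix $(1+\delta_1)$.

For $s\ge2$, choose any $x$ between the two sides of (5), so that $x\ge0$, and put $e=\delta_s-sx$. Then for $1\le r\le s$,

$$-\delta_r\le-\delta_1\le e+x\le e+rx\le\delta_r,\qquad-\delta_2\le e\le e+2x\le\delta_2.$$

Also $x\le\rho_{i,s-i}\le\rho_{i,j}$ when $i+j\le s$. So (6) holds and the array dominates $F_s(1+e,x)$. This matrix attains $\delta_s$. It is positive semidefinite because $1+e\ge1-\delta_2\ge0$.

For $\theta_{a,b}$ take $F_{a,b}(1,0,1,0,c)$ with $c=\rho_{a,b}$. By (A),

$$c\sqrt{ij}\le\theta_{i,j}\le\delta_{i+j}\le1\qquad(1\le i\le a,\ 1\le j\le b).$$

By (4), a principal submatrix of type $(i,j)$ has its eigenvalues among $1$ and $1\pm c\sqrt{ij}$. An off-diagonal block has norm $c\max\{\sqrt{ij'},\sqrt{ji'}\}$, which is at most $\theta_{i+j,\,i'+j'}$ by monotonicity and symmetry. So this matrix is positive semidefinite and dominated, and it attains $\theta_{a,b}$. ∎

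Using only the matrices built for the entries $\delta_s$, and dropping $\rho_{a,b}$ from (5), we obtain the answer for the isometry constants alone.

**Theorem 2** *A sequence $0\le\delta_1\le\dots\le\delta_N\le1$ is the sequence of restricted isometry constants of some matrix if and only if it satisfies (C).*

**Remark 2** Columns of unit length correspond to $\delta_1=0$. If $y_s=\delta_s/(s-1)$ is nonincreasing, then so is $(\delta_s+\delta_2)/s=((s-1)y_s+y_2)/s$. In this case, then, the only requirements are that $\delta_s$ be nondecreasing and $\delta_s/(s-1)$ be nonincreasing.

### 3.3 Sparse Eigenvalues

The bound $1$ in Theorem 1 cannot be raised. For $N=2$, the values $\delta_1=0$ and $\delta_2=\theta_{1,1}>1$ satisfy (A)–(C) but violate the Cauchy–Schwarz inequality. The following result covers all matrices, and it records the two ends of the spectrum separately.

**Theorem 3** *Let $0\le L_N\le\dots\le L_1\le U_1\le\dots\le U_N$.*

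*(i) These numbers are the sparse eigenvalues of some Gram matrix if and only if, for $1\le r<s\le N$,*

$$\frac{U_s-U_r}{s-r}\le\min\Big\{\frac{U_s-L_2}{s},\frac{U_s-L_1}{s-1}\Big\},\qquad\frac{L_r-L_s}{s-r}\le\min\Big\{\frac{U_2-L_s}{s},\frac{U_1-L_s}{s-1}\Big\}.\tag{7}$$

*(ii) Let $\theta_{a,b}=\theta_{b,a}\ge0$ be nondecreasing in each index. The array $(L_s,U_s,\theta_{a,b})$ is attainable if and only if*

- *(7) holds, and both of its left sides are at most $\rho_{a,b}$ whenever $a+b\le s$;*
- *for each $(a,b)$, the array dominates $F_{a,b}(d_1,x_1,d_2,x_2,\rho_{a,b})$ for some $d_1,x_1,d_2,x_2$.*

*(iii) The attainable arrays $(L_s,U_s,\theta_{a,b})$ form a convex cone.*

**Remark 3** By (4), the last condition in (ii) is a system of $2\times2$ spectral constraints in four unknowns. It cannot be replaced by finitely many linear inequalities. Take $L_3=0$, $U_3=1$ and $U_1=g\in[\frac13,\frac12]$. Every $3\times3$ principal submatrix $P$ satisfies $P^2\preceq P$, and the diagonal entries of this inequality give $\theta_{1,2}\le\sqrt{g(1-g)}$. Equality holds for $vv^T$ with $v_1^2=g$ and $v_2^2=v_3^2=(1-g)/2$.

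*Proof.* Flattening a vector that attains $U_s$ gives a dominated matrix $F_s(d,x)$ with $d=U_s-sx$. It satisfies

$$d+rx\le U_r\ \ (r<s),\qquad d\ge L_2,\qquad d+x\ge L_1,\qquad|x|\le\rho_{a,b}\ \ (a+b\le s).$$

Eliminating $x$ gives the first half of (7) and the bound by $\rho_{a,b}$.

Conversely, $x=\max_{r<s}(U_s-U_r)/(s-r)\ge0$ satisfies these constraints, the last being needed only in (ii). Then $L_1\le d+rx\le U_r$ and $L_2\le d\le U_2$, so $F_s(d,x)$ is dominated and attains $U_s$.

The entry $L_s$ is handled in the same way with $F_s(L_s+sx,-x)$, and $L_1,U_1$ are attained by $1\times1$ matrices. The last condition in (ii) is necessary by Lemma 2, and it supplies a dominated matrix attaining $\theta_{a,b}$. All these matrices have size at most $N$, so they are positive semidefinite because $L_N\ge0$. Lemma 1 now gives (i) and (ii).

For (iii), observe that if two arrays dominate $F$ and $F'$, then their sum dominates $F+F'$. Flat matrices depend linearly on their parameters, and the other conditions in (ii) are linear. ∎

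## 4 Recovery of Sparse Signals

We now ask what an array guarantees about recovery. The first requirement is identifiability: distinct $k$-sparse signals must have distinct measurements.

**Theorem 4** *Consider an attainable array $(\delta_s,\theta_{a,b})$ with $\delta_N\le1$, and put*

$$x_*=\min\Big\{\frac{\delta_N+\delta_2}{N},\ \frac{\delta_N+\delta_1}{N-1},\ \min_{a+b=N}\rho_{a,b}\Big\}.$$

*For $s\ge N$, the largest value of $\delta_s$ among matrices with this array is*

$$\delta_N+(s-N)x_*.$$

*For $2k\ge N$, every such matrix identifies all $k$-sparse signals if and only if $\delta_N+(2k-N)x_*<1$.*

*Proof.* Flatten a vector that attains $\delta_s$. In (6), combine $e+Nx\le\delta_N$ with $e\ge-\delta_2$ and with $e+x\ge-\delta_1$. Together with $x\le\rho_{a,b}$ this gives $x\le x_*$. Hence $\delta_s=e+sx\le\delta_N+(s-N)x_*$.

For the converse let $E=(\delta_N-Nx_*)I_s+x_*J$. The number $x_*$ is the right side of (5) at order $N$. By the proof of Theorem 1, $I+E$ is positive semidefinite and dominated at all orders up to $N$. Its direct sum with a matrix realizing the array attains the bound.

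Now let $s=2k$ and $\lambda=\delta_N+(2k-N)x_*$. If $\lambda<1$, then $\delta_{2k}<1$, so no nonzero $2k$-sparse vector lies in the kernel. If $\lambda\ge1$, then $I-E/\lambda$ is dominated, positive semidefinite and singular, and we use it in the direct sum instead. ∎

For $\ell_1$ minimization one more kind of flat matrix is needed. Let $2\le N\le k$. Call an array *obstructed* if it dominates some $F_{k,k}(d_1,x_1,d_2,x_2,-c)$ with

$$c\ge0,\qquad d_1+kx_1=kc,\qquad0\le c-x_2\le d_2/k.\tag{8}$$

By (4), this is an explicit convex feasibility problem in five unknowns.

**Theorem 5** *Let $2\le N\le k$.*

*(i) If the array $(\delta_s,\theta_{a,b})$ of $\Phi$ is not obstructed, then $\ell_1$ minimization recovers every $k$-sparse signal exactly in the noiseless case.*

*(ii) If an attainable array with $\delta_N\le1$ is obstructed, then for every $\varepsilon>0$ there is a matrix $\Phi$ for which $\ell_1$ minimization fails at sparsity $k$ and, at all orders up to $N$,*

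$$\delta_s\le\delta_s(\Phi)\le\delta_s+2/k,\qquad\theta_{a,b}\le\theta_{a,b}(\Phi)\le\theta_{a,b}+\varepsilon.$$

The proof is in the Appendix. The sharp conditions of [6, 7, 8, 17] each concern one or two constants. Theorem 5 gives, up to the stated error, the weakest sufficient condition on all constants of order at most $k$ taken together.

**Remark 4** As an illustration, let $r\le N$ and $a+b\le N$. An obstruction satisfies

$$1-\delta_r\le d_1+rx_1=kc-(k-r)x_1\le(2k-r)\rho_{a,b}.$$

So $\delta_r+(2k-r)\theta_{a,b}/\sqrt{ab}<1$ is sufficient. Conditions of this form with $r=a$ appear in [7]. The case $r=a=b=1$ with $\delta_1=0$ is the classical coherence bound $\theta_{1,1}<1/(2k-1)$.

**Remark 5** Recovery in (i) is stable. Suppose $\delta_N\le1$. The five unknowns are bounded in terms of $\delta_2$ and $\theta_{1,1}$. By compactness, the array therefore stays unobstructed when some $\xi\in(0,1]$ is added to every entry.

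Let $h$ be a unit vector with $\|h_{T^c}\|_1\le\|h_T\|_1$ for some $|T|\le k$. The matrix $\Phi-\Phi hh^T$ fails at sparsity $k$, and its constants exceed those of $\Phi$ by at most $2\sqrt2\|\Phi h\|_2+\|\Phi h\|_2^2$. By (i), $\|\Phi h\|_2\ge\xi/4$. If $\beta$ is $k$-sparse and $\|z\|_2\le\eta$, then $\hat\beta-\beta$ is a multiple of such a vector and $\|\Phi(\hat\beta-\beta)\|_2\le2\eta$. Hence $\|\hat\beta-\beta\|_2\le8\eta/\xi$.

## 5 Discussions

**Independence of the inequalities.** The family (B) has about $N^3/6$ members, and none can be omitted. Fix $a\le b$ and $r<s=a+b\le N$. With $x=1/(4N)$ and a small $\varepsilon>0$, put

$$\delta_j=\tfrac12+x\min(j,s)+\varepsilon\,\mathbb I\{j<s,\ j\ne r\}.$$

For $i\le j$, put $\rho_{i,j}=x-\varepsilon/N$ if $i\ge a$ and $j\ge b$, and $\rho_{i,j}=x+\varepsilon$ otherwise. Then (A) holds.

The first two terms on the right of (5) are at least $1/N$. The slopes on the left are at most $x+\varepsilon$ at orders below $s$, and at most $x(1-1/N)$ at orders above $s$. At order $s$, the slope from $r$ equals $x$ and the others are at most $x-\varepsilon/N$. So the only inequality that fails is (B) for the chosen $a,b,r$.

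**Converting recovery conditions.** Because the list is complete, an implication between conditions on the constants, in the range $\delta_N\le1$, is true exactly when it follows from (A)–(C). For linear conditions this is a linear program.

Consider the conversion of (2) into a bound on $\delta_{2k}$. Let $s=k+a$ and

$$w=\max\{\sqrt{ij}:\ i\le s,\ j\le b,\ i+j\le2k\}.$$

By (A) and (C), $\delta_s\le\max\{1,a/k\}\,\delta_{2k}$ and $\theta_{s,b}\le\sqrt{sb}\,\delta_{2k}/w$. So (2) follows from

$$\delta_{2k}<\tau:=\Big(\max\{1,a/k\}+\frac{\sqrt{ks}}{w}\Big)^{-1}.$$

No larger bound works. For $b\ge k$ take $F_{s+b}(1-\tau,\tau/k)$, and for $b<k$ take $(1-\tau)\oplus F_{s,b}(1,0,1,0,\tau/w)$. These Gram matrices have $\delta_{2k}=\tau$, and the left side of (2) equals $1$.

Now put $t=b/k$, so that $s/k\ge1+t/4$. If $t\ge1$, then $ks/w^2\ge5/4$. If $t<1$, then

$$\frac{ks}{w^2}\ge\frac{1+t/4}{t(2-t)}\ge\Big(\frac{2+\sqrt6}{4}\Big)^2,$$

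with equality in the limit when $b=4a$ and $t\to2\sqrt6-4$. Thus the value $\sqrt6-2\approx0.449$ in [3] can be raised, for large $k$, to $4/(6+\sqrt6)\approx0.473$ and no further. This is the constant that Foucart [10] reached by a direct argument. No inequality between the constants could have led from a member of (2) to the sharp value $1/\sqrt2$ of [8].

**The size of the matrices.** Every array in Theorem 1 with $\rho_*=\min\rho_{a,b}>0$ belongs to a matrix with $n\ll p$. Our construction uses at most $N^3$ rows and columns. By Hoeffding's inequality and a union bound, there are $p$ unit vectors in dimension $\lceil16\rho_*^{-2}\log p\rceil$ with inner products at most $\mu=\rho_*/2$ in absolute value. Their Gram matrix is dominated by the array, since $\mu\sqrt{ab}\le\theta_{a,b}$ and

$$(s-1)\mu\le\theta_{\lfloor s/2\rfloor,\lceil s/2\rceil}\le\delta_s\qquad(s\ge2).$$

A direct sum therefore realizes the array exactly, for any $p\ge N^3$, with $n\le N^3+\lceil16\rho_*^{-2}\log p\rceil$.

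Using a separate block for each entry may look wasteful, but the resulting number of columns has the right order.

**Theorem 6** *There is an absolute constant $c_0>0$ such that, for all large $N$, some array in Theorem 1 is attained only by matrices with at least $c_0N^3$ columns.*

The proof is in the Appendix. Two questions are not settled here: the attainable set for a prescribed size $n\times p$, and the analogue of Theorem 5 for orders above $k$.

## References

[1] A. S. Bandeira, M. Fickus, D. G. Mixon and P. Wong, The road to deterministic matrices with the restricted isometry property, *J. Fourier Anal. Appl.*, 19 (2013), 1123–1149.

[2] J. D. Blanchard, C. Cartis and J. Tanner, Decay properties of restricted isometry constants, *IEEE Signal Process. Lett.*, 16 (2009), 572–575.

[3] T. Cai, L. Wang and G. Xu, Shifting inequality and recovery of sparse signals, *IEEE Trans. Signal Process.*, 58 (2010), 1300–1308.

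[4] T. Cai, L. Wang and G. Xu, New bounds for restricted isometry constants, *IEEE Trans. Inf. Theory*, 56 (2010), 4388–4394.

[5] T. Cai, G. Xu and J. Zhang, On recovery of sparse signals via $\ell_1$ minimization, *IEEE Trans. Inf. Theory*, 55 (2009), 3388–3397.

[6] T. Cai and A. Zhang, Sharp RIP bound for sparse signal and low-rank matrix recovery, *Appl. Comput. Harmon. Anal.*, 35 (2013), 74–93.

[7] T. Cai and A. Zhang, Compressed sensing and affine rank minimization under restricted isometry, *IEEE Trans. Signal Process.*, 61 (2013), 3279–3290.

[8] T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, *IEEE Trans. Inf. Theory*, 60 (2014), 122–132.

[9] E. J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inf. Theory*, 51 (2005), 4203–4215.

[10] S. Foucart, A note on guaranteed sparse recovery via $\ell_1$-minimization, *Appl. Comput. Harmon. Anal.*, 29 (2010), 97–103.

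[11] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[12] S. Gabler, On unequal probability sampling: sufficient conditions for the superiority of sampling without replacement, *Biometrika*, 71 (1984), 171–175.

[13] A. Horn, Doubly stochastic matrices and the diagonal of a rotation matrix, *Amer. J. Math.*, 76 (1954), 620–630.

[14] P. Koiran and A. Zouzias, Hidden cliques and the certification of the restricted isometry property, *IEEE Trans. Inf. Theory*, 60 (2014), 4999–5006.

[15] R. Lyons, Determinantal probability measures, *Publ. Math. IHÉS*, 98 (2003), 167–212.

[16] D. Needell and J. A. Tropp, CoSaMP: iterative signal recovery from incomplete and inaccurate samples, *Appl. Comput. Harmon. Anal.*, 26 (2009), 301–321.

[17] R. Zhang and S. Li, A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$, *IEEE Trans. Inf. Theory*, 64 (2018), 1699–1705.

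## APPENDIX

### A-1 Proof of the Flattening Lemma (Lemma 2)

Let $F=\mathbb E\,V^TGV$. The map $w\mapsto Vw$ does not increase the size of a support, keeps disjoint supports disjoint, and satisfies $\mathbb E\|Vw\|_2^2=\|w\|_2^2$. For $s$-sparse $w$, taking expectations in

$$L_s(G)\|Vw\|_2^2\le(Vw)^TG(Vw)\le U_s(G)\|Vw\|_2^2$$

gives the claim for $L_s$, $U_s$ and $\delta_s$. For $a$-sparse $w$ and $b$-sparse $w'$ with disjoint supports, the Cauchy–Schwarz inequality gives

$$|w^TFw'|\le\theta_{a,b}(G)\,\mathbb E\big[\|Vw\|_2\|Vw'\|_2\big]\le\theta_{a,b}(G)\|w\|_2\|w'\|_2.$$

Now let $u$ be a unit vector supported in a set $S$ of size $s$. Let $\pi$ be a uniformly random bijection from $\{1,\dots,s\}$ to $S$, and let the $i$th column of $V$ be $\sqrt s\,u_{\pi(i)}\mathbf e_{\pi(i)}$, where the $\mathbf e_j$ are the standard basis vectors. Then $\mathbb E\,V^TV=I$, and the columns of $V$ always sum to $\sqrt s\,u$. The columns are exchangeable, so $F=F_s(d,x)$ for some $d,x$. Summing the entries of $F$ gives $s(d+sx)=s\,u^TGu$.

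For two vectors, place independent matrices of this kind for $u$ and $v$ side by side. Then $F$ has the form $F_{a,b}$, and summing the entries of its upper right block gives $abc=\sqrt{ab}\,u^TGv$. ∎

### A-2 Proof of Theorem 5

**Part (i).** Suppose that $\ell_1$ minimization fails at sparsity $k$. By taking copies we may assume $p\ge k$. There is a nonzero $h\in\ker\Phi$ with $\|h_{T^c}\|_1\le\|h_T\|_1$, where $T$ indexes the $k$ entries of $h$ largest in absolute value. Changing the signs of columns and rescaling $h$, we may assume that $h\ge0$ and $\|h_T\|_2^2=k$. The entries outside $T$ are then at most $1$, and their sum is at most $k$.

Replace $\Phi$ by the direct sum of $k+1$ copies of itself, and $h$ by $(h,th,\dots,th)$ with $t=(k-\|h_{T^c}\|_1)/(k\|h\|_1)$. The array is unchanged and $h$ is still in the kernel. If $R$ is the complement of $T$ in the enlarged index set, then

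$$0\le h_j\le1\quad(j\in R),\qquad\sum_{j\in R}h_j=k.$$

We need a random $k$-subset $S$ of $R$ with inclusion probabilities $h_j$. Its existence is a case of the polytope lemma of [8]. We also need it to be at least as efficient as sampling with replacement, a property studied in survey sampling [12]. A determinantal measure provides both.

By Horn's theorem [13], every vector with entries in $[0,1]$ and sum $k$ is the diagonal of a real orthogonal projection of rank $k$. Let $K=W^TW$ be such a projection on $\mathbb R^R$, with $WW^T=I_k$ and $K_{jj}=h_j$. Draw the $k$-set $S$ with probability $\det(W_S)^2$, where $W_S$ consists of the columns of $W$ indexed by $S$. Inclusion probabilities for this measure are principal minors of $K$ [15], so

$$P(j\in S)=h_j,\qquad P(i,j\in S)=h_ih_j-K_{ij}^2\quad(i\ne j).$$

List $S$ in uniformly random order as $\sigma(1),\dots,\sigma(k)$. Independently, list $T$ in uniformly random order as $\pi(1),\dots,\pi(k)$. Let $V$ have the $k$ columns $h_{\pi(i)}\mathbf e_{\pi(i)}$ followed by the $k$ columns $\mathbf e_{\sigma(i)}$. By Lemma 2 the array dominates $F=\mathbb E\,V^TGV$, and by exchangeability $F$ is flat with two blocks of size $k$.

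Since $\Phi h_T=-\Phi h_R$, we can define $c\ge0$ by

$$k^2c=\|\Phi h_T\|_2^2=\|\Phi h_R\|_2^2=-\langle\Phi h_T,\Phi h_R\rangle.$$

The first $k$ columns of $V$ sum to $h_T$. The last $k$ sum to the indicator vector $\mathbb I_S$, whose mean is $h_R$. Summing the entries in each block of $F$ shows that $F=F_{k,k}(d_1,x_1,d_2,x_2,-c)$ with

$$k(d_1+kx_1)=k^2c,\qquad k(d_2+kx_2)=\mathbb E\|\Phi\mathbb I_S\|_2^2\ge k^2c.$$

This gives all of (8) except $x_2\le c$.

Summing the off-diagonal entries of the second block gives

$$k(k-1)x_2=\sum_{i,j\in R}(h_ih_j-K_{ij}^2)G_{ij}=k^2c-\sum_{i,j\in R}K_{ij}^2G_{ij},$$

because the terms with $i=j$ in the first sum vanish. Let $f$ be a row of $\Phi$ restricted to $R$, and let $Y$ be the symmetric $k\times k$ matrix $W\operatorname{diag}(f)W^T$. Then

$$\sum_{i,j\in R}K_{ij}^2f_if_j=\operatorname{tr}Y^2\ge\frac{(\operatorname{tr}Y)^2}{k}=\frac{\langle f,h_R\rangle^2}{k}.$$

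Summing over the rows gives $\sum K_{ij}^2G_{ij}\ge\|\Phi h_R\|_2^2/k=kc$. Hence $x_2\le c$, and the array is obstructed.

**Part (ii).** Take parameters satisfying (8). Since $|d_i-1|\le\delta_2\le1$, we have $d_1,d_2\in[0,2]$. If $c>x_2$, put $g=c-x_2$, so that $g\le2/k$. If $c=x_2$, choose $g>0$ with $(N+1)g\le\min\{\varepsilon,2/k\}$. Let $m=\lfloor d_2/g\rfloor+1$ and

$$G'=F_{k,m}(d_1,x_1,mg,c-g,-c).$$

Because $N\le k$, every principal submatrix of $F_{k,m}(d_1,x_1,d_2,x_2,-c)$ of size at most $N$ also occurs in $F_{k,k}(d_1,x_1,d_2,x_2,-c)$. So the array dominates the former matrix. To obtain $G'$ from it, we add $(mg-d_2)I$ to the second block, where $0<mg-d_2\le g$. In the case $c=x_2$ we also subtract $gJ$ from that block. In both cases $\delta_s(G')\le\delta_s+2/k$ and $\theta_{a,b}(G')\le\theta_{a,b}+\varepsilon$.

By (8), $G'$ annihilates the vector $h$ that equals $1$ on the first block and $k/m$ on the second. The eigenvalues of $G'$ are among $d_1$, $mg$ and those of

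$$c\begin{pmatrix}k&-\sqrt{km}\\-\sqrt{km}&m\end{pmatrix},$$

so $G'$ is positive semidefinite. Both blocks of $h$ have $\ell_1$ norm $k$, so the null space property fails. The direct sum of $G'$ with a Gram matrix realizing the array has all the required properties. ∎

### A-3 Proof of Theorem 6

We first show that equality in the lifting inequality forces a flat block. Suppose that $a,b\ge2$ and

$$\rho_{a,b}=\rho_{a-1,b}=\rho_{a,b-1}=c>0.\tag{9}$$

Let $Z$ be an $a\times b$ off-diagonal block of $G$ with norm $c\sqrt{ab}$. Let $z_i$ be its rows and $v$ a top right singular unit vector. The matrix $Z^{(i)}$ obtained by deleting row $i$ has squared norm at most $c^2(a-1)b$. So $\langle z_i,v\rangle^2\ge c^2b$ for every $i$. These $a$ numbers sum to $c^2ab$, so each equals $c^2b$.

It follows that $v$ is also a top right singular vector of every $Z^{(i)}$, and

$$\langle z_i,v\rangle z_i=\big(Z^TZ-Z^{(i)T}Z^{(i)}\big)v=c^2b\,v.$$

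Thus the rows of $Z$ agree up to sign. The same argument applies to the columns, so every entry of $Z$ is $\pm c$.

Let $M=\lfloor N/20\rfloor$, and let $\mathcal P$ be the set of pairs $a<b$ of even integers in $[9M,10M]$. Choose distinct numbers $c_{a,b}$ very close to $(ab)^{-1/4}/N$. Consider the array of

$$\bigoplus_{(a,b)\in\mathcal P}F_{a,b}(1,0,1,0,c_{a,b}).$$

This matrix is positive semidefinite and has $\delta_N\le1$. By (4), for $i\le j$,

$$\theta_{i,j}=\max_{(a,b)\in\mathcal P}c_{a,b}\sqrt{\min(a,i)\min(b,j)}.\tag{10}$$

If $a$ is even and $i\in\{a-1,a\}$, the function $a'\mapsto\min(a',i)^2/a'$ on positive even integers has its unique maximum at $a'=a$, since $(a-1)^2/a>a-2$. Hence, for $(a,b)\in\mathcal P$, the maximum in (10) at each of $(a,b)$, $(a-1,b)$ and $(a,b-1)$ is attained by the pair $(a,b)$ itself, provided that the $c_{a,b}$ were chosen close enough. So (9) holds with $c=c_{a,b}$.

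Every $G$ with this array therefore contains, for each $(a,b)\in\mathcal P$, an $a\times b$ off-diagonal block with entries $\pm c_{a,b}$. Suppose that two of these blocks shared a row. Since their entries differ in absolute value, that row would have at least $18M$ off-diagonal entries of absolute value at least $\min c_{a,b}$. By (10),

$$18M\min c_{a,b}^2\le\theta_{1,18M}^2\le10M\max c_{a,b}^2.$$

This is impossible, because our choice makes $\max c_{a,b}^2/\min c_{a,b}^2$ at most slightly larger than $10/9$. The row sets are therefore disjoint, and

$$p\ge9M\,|\mathcal P|\ge9M\binom{\lfloor M/2\rfloor}{2},$$

which is at least $c_0N^3$ for large $N$. ∎
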